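# A Short Proof of the Convergence Rate of Best-Response Dynamics in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In best-response dynamics, the agents of a Markov potential game take turns improving their policies. Chen et al. (2026) state that the maximum-gain version reaches an $\epsilon$-Nash policy in $O(1/\epsilon^2)$ steps of softmax policy gradient (PG) or natural policy gradient (NPG). Their argument imports a separate single-agent convergence theorem for each update. We give a short proof that needs neither. We write the gain of one step as a sum of nonnegative terms and keep a single term. This proves the PG claim in full and, with a shorter inner loop, saves a factor of the horizon. The same lines prove the NPG claim with the constant $c$ that already appears in the PG bound. The NPG claim was printed without $c$, and in that form it is false: a fixed three-agent game needs $e^{\Omega(1/\epsilon)}$ steps from the uniform policy. We prove the printed form under the initialization condition that its original proof uses implicitly.

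## 1 INTRODUCTION

In a Markov potential game (MPG) (Leonardos et al., 2021), one function records every change in value that an agent can cause on its own. This suggests a way to find a Nash policy. Each agent tries $K$ gradient steps against the current policies of the others, and only the most profitable attempt is kept.

The main convergence result of Chen et al. (2026), their Theorem 1, bounds the number $T$ of steps that these maximum-gain best-response (BR) dynamics take to reach an $\epsilon$-Nash policy. With $R$ denoting the range of the potential, it makes two claims:

| Update | Learning rate $\eta$ | Threshold for $K$ | Bound on $T$ |
|---|---|---|---|
| PG | $(1-\gamma)^3/8$ | $\frac{2}{c(1-\gamma)^6\epsilon}$ | $O\left(\frac{R}{c(1-\gamma)^6\epsilon^2}\right)$ |
| NPG | $(1-\gamma^2)\log\lvert\mathcal A\rvert$ | $\frac{4}{(1-\gamma)^2\epsilon}$ | $O\left(\frac{R}{(1-\gamma)^2\epsilon^2}\right)$ |

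Here $c>0$ is an assumed lower bound on the constant in the single-agent PG rate. Since $T$ counts inner steps, $K$ is understood to be of the order of its threshold, as in their Lemma 1. The published proof is brief because the analysis of the gradient steps is left to Mei et al. (2020) and Agarwal et al. (2021). Our aim is *a proof that is short with this analysis included*.

Our contributions are as follows.

1) Section 5.1 derives the rate for both updates from one identity. It uses no smoothness estimate, gradient norm, KL divergence, or recursion for the optimality gap. The bound holds for every $K\ge1$.

2) Section 5.2 corrects the NPG row of the table. We refute it as printed, and prove it when each inner loop starts with enough probability on a best response.

## 2 RELATED WORK

**Single-agent rates.** Mei et al. (2020) obtain the $O(1/K)$ rate of softmax PG from smoothness and a non-uniform Łojasiewicz inequality. Agarwal et al. (2021) obtain the $O(1/K)$ rate of NPG, started at the uniform policy, by a mirror-descent argument.

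**Direct improvement arguments.** Laroche & Tachet des Combes (2021) show that softmax PG improves the value monotonically because logits move in the direction of their advantages. The work closest to ours is Liu et al. (2024), who obtain rates without smoothness by bounding the improvement at each state directly from the update. We use both ideas. Our simplification is to express the improvement under the *updated* policy. This removes the softmax normalizer and lets one term serve for both PG and NPG. Appendix A compares the proofs.

**Dynamics in potential games.** Counting improvements against the range of a potential is classical (Monderer & Shapley, 1996; Roughgarden, 2016). Chen et al. (2022; 2026) apply it to approximate BR in MPGs, and our final step adapts their count. For simultaneous updates, the rates of Zhang et al. (2022) contain a trajectory-dependent constant for both PG and NPG.

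**Lower bounds.** Anagnostides et al. (2026) show that multiplicative weights can take exponential time in potential games, also with alternating updates, because a suppressed action recovers slowly. Their games grow with $1/\epsilon$. Our counterexample combines that inertia with the maximum-gain rule in one fixed game.

## 3 PRELIMINARIES

A finite Markov game has agents $i=1,\dots,N$, states $\mathcal S$, joint actions $\mathcal A=\prod_i\mathcal A^i$ with $|\mathcal A|\ge2$, a transition kernel, rewards $r^i$, a discount $\gamma\in[0,1)$, and an initial distribution $\mu$. For a product policy $\pi$, let $V^i_\pi(s)$ be the expected discounted return of agent $i$ from $s$, and let $V^i_\pi(\mu)$ be its mean under $\mu$. The visitation measure
$$d^\pi(s)=\sum_{t\ge0}\gamma^t\,{\Pr}^\pi(s_t=s\mid s_0\sim\mu)$$
has total mass $1/(1-\gamma)$ and satisfies $d^\pi\ge\mu$.

**Definition 1** (Markov potential game)**.** The game is an MPG if some $\phi:\mathcal S\times\mathcal A\to\mathbb R$ has an expected discounted sum $\Phi_\pi$ satisfying
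$$V^i_{\bar\pi^i,\pi^{-i}}(s)-V^i_\pi(s)=\Phi_{\bar\pi^i,\pi^{-i}}(s)-\Phi_\pi(s)\qquad\text{for all } i,\pi,\bar\pi^i,s. \tag{1}$$
We write $R=\Phi_{\max}-\Phi_{\min}$ for the range of $\Phi$.

**Definition 2** ($\epsilon$-Nash policy)**.** The *gap* of agent $i$ at $\pi$ is $\max_{\bar\pi^i}V^i_{\bar\pi^i,\pi^{-i}}(\mu)-V^i_\pi(\mu)$. A policy is *$\epsilon$-Nash* if every gap is at most $\epsilon$.

When the other agents are frozen, agent $i$ faces a Markov decision process (MDP). In that setting we drop the index $i$. We write $V$, $A$, $d$ for the value, advantage, and visitation measure of its policy $\pi$, and use primes for a second policy $\pi'$. Note that $\sum_a\pi(a|s)A(s,a)=0$.

Put $w(s)=\sum_a\pi'(a|s)A(s,a)$, and let $r'$ and $P'$ be the reward vector and transition matrix of $\pi'$. Then $w=r'+\gamma P'V-V=(I-\gamma P')(V'-V)$. Inverting gives the performance difference formula (Kakade & Langford, 2002):
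$$V'-V=\sum_{t\ge0}(\gamma P')^tw,\qquad V'(\mu)-V(\mu)=\sum_s d'(s)w(s). \tag{2}$$
Taking $\pi'$ to be a deterministic optimal policy $s\mapsto a^*(s)$, with visitation measure $d^*$, shows that the agent's gap is
$$\Delta=\sum_s d^*(s)A(s,a^*(s)). \tag{3}$$

## 4 DYNAMICS IN MPGs

**Gradient steps.** Each agent uses a tabular softmax policy $\pi(a|s)\propto e^{\theta_{s,a}}$. PG adds $\eta\nabla_\theta V(\mu)$ to $\theta$. NPG adds $\eta F^\dagger\nabla_\theta V(\mu)$, where $F$ is the Fisher matrix under the state distribution $(1-\gamma)d$. Both steps have the standard form
$$\pi'(a|s)=\frac{\pi(a|s)e^{x(s,a)}}{Z(s)},\qquad x(s,a)=\begin{cases}\eta\, d(s)\pi(a|s)A(s,a)&\text{(PG)},\\[2pt] \eta A(s,a)/(1-\gamma)&\text{(NPG)}.\end{cases} \tag{4}$$

To see this, differentiate (2) at $\pi'=\pi$, where $w=0$. The gradient has entries $d(s)\pi(a|s)A(s,a)$. The matrix $F$ is block diagonal with blocks $(1-\gamma)d(s)(\operatorname{diag}\pi_s-\pi_s\pi_s^\top)$, so it maps $A/(1-\gamma)$ to the gradient. When $d>0$, its kernel consists of statewise constants, which do not affect the policy.

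Unless stated otherwise, $\eta$ is the learning rate in the table of Section 1.

**Maximum-gain BR.** Time is divided into *rounds* of $K$ steps. In each round, every agent computes a *trial* $\pi_0,\dots,\pi_K$ by applying (4) $K$ times from its current policy, with the others frozen. The trial's *gain* is the resulting increase in the agent's value at $\mu$. By (1), this equals the increase in $\Phi(\mu)$. A trial of largest gain becomes the next $K$ iterates, and the other trials are discarded.

## 5 CONVERGENCE ANALYSIS

We use the two hypotheses of Chen et al. (2026), writing the second one out explicitly.

**Assumption 1.** Every product policy has an everywhere positive visitation measure.

For a trial with visitation measures $d_0,\dots,d_K$, fix a deterministic best response $a^*$ and set
$$\kappa=\min_{k,s}\pi_k(a^*(s)|s),\qquad M=\max\left\{1,\ \max_{k,s}\frac{(1-\gamma)d^*(s)}{d_k(s)}\right\}.$$

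**Assumption 2.** There is a $c>0$ with $c\le\kappa^2/(16|\mathcal S|^2M^2)$ in every trial of the run.

For PG, this asks no more than Chen et al. do. Their $c$ is a common lower bound, over the MDPs met in the run, on the constant $c_0$ in the rate $1/(c_0(1-\gamma)^6K)$ of Mei et al. (2020, Theorem 4). That constant is
$$c_0=\frac{\inf_{k,s}\pi_k(a^*(s)|s)^2}{16|\mathcal S|\,\|(1-\gamma)d^*/\mu\|_\infty^2\,\|1/\mu\|_\infty}.$$
Since $\|(1-\gamma)d^*/\mu\|_\infty\ge M$ and $\|1/\mu\|_\infty\ge|\mathcal S|$, their $c$ satisfies Assumption 2. We quote $c_0$ only to match notation and do not use the rate.

### 5.1 Convergence of BR to Nash

The gap (3) is a sum over states, so a large gap forces one large term. The gain of a step is also a sum, and none of its terms is negative. We can therefore discard every term except the matching one.

**Lemma 1** (Proof in Appendix B.1)**.** *A step of the form (4) satisfies*
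$$V'(\mu)-V(\mu)=\sum_{s,a}d'(s)\,\pi'(a|s)\,A(s,a)\left(1-e^{-x(s,a)}\right), \tag{5}$$
*and every term of the sum is nonnegative.*

**Theorem 1** (Proof in Appendix B.2)**.** *Let Assumptions 1 and 2 hold, and let $K\ge1$ and $0<\epsilon\le1/(1-\gamma)$. Put $b=c(1-\gamma)^5$ for PG and $b=c(1-\gamma)^2$ for NPG. From any initialization, maximum-gain BR reaches an $\epsilon$-Nash policy at a step*
$$T\le R\,\max\left\{\frac{2K}{\epsilon},\ \frac{4}{b\epsilon^2}\right\}. \tag{6}$$
*The same quantity bounds the total length of all rounds that do not start at an $\epsilon$-Nash policy. In particular:*

*(a) PG with $K=\left\lceil\frac{2}{c(1-\gamma)^6\epsilon}\right\rceil$ gives $T\le\frac{6R}{c(1-\gamma)^6\epsilon^2}$. This also holds with $(1-\gamma)^5$ in place of $(1-\gamma)^6$ in both expressions.*

*(b) NPG with $K=\left\lceil\frac{4}{(1-\gamma)^2\epsilon}\right\rceil$ gives $T\le\frac{4R}{c(1-\gamma)^2\epsilon^2}$.*

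The range of $\epsilon$ loses nothing. The single-agent results behind the original proof take rewards in $[0,1]$, and then no gap exceeds $1/(1-\gamma)$. Theorem 1 itself needs no normalization of the rewards.

### 5.2 The Constant in the NPG Bound

Part (a) is the PG claim of Chen et al. Part (b) is their NPG claim with a factor $1/c$. Their proof avoids this factor by applying, in every round, a single-agent bound that assumes a uniform initial policy. Under that condition, or the weaker one below, their bound holds as printed.

**Proposition 1** (Proof in Appendix B.3)**.** *Let Assumption 1 hold, with rewards in $[0,1]$ and $K\ge\frac{4}{(1-\gamma)^2\epsilon}$. Suppose every NPG trial starts with $\pi_0(a^*(s)|s)\ge1/|\mathcal A|$ for all $s$. Then an $\epsilon$-Nash policy is reached at a step $T\le2KR/\epsilon$, which is $O\left(\frac{R}{(1-\gamma)^2\epsilon^2}\right)$ for $K$ of the order of its threshold. The same holds if trials restart from the uniform policy, with gains measured against the current policy.*

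The dynamics of Section 4 do not restart, and then no bound polynomial in $1/\epsilon$ holds in general.

**Theorem 2** (Proof in Appendix B.4)**.** *There is a three-agent game with one state, $\gamma=0$, $|\mathcal A|=16$, and a common reward in $[0,1]$ with the following property. Run maximum-gain NPG from the uniform policy with any $\eta>0$ and $K\ge1$. If $\eta K$ is sufficiently large, no iterate with index $t\le e^{\eta K/30}$ is $\frac1{60}$-Nash.*

For $\eta=\log16$ and $K\ge4/\epsilon$, this gives $T>e^{1/(3\epsilon)}$ for all small $\epsilon$. The printed NPG bound thus fails even if its hidden constant may depend on the game. Theorem 1(b) is unaffected, because $c$ is exponentially small along these runs.

## 6 CONCLUSION

The convergence rate of maximum-gain BR follows from one term of the identity (5) and a count against the potential. The argument covers PG and NPG together and allows any inner-loop length. For NPG, the bound needs either a trajectory-dependent constant or a condition on how trials start. Like Chen et al., we assume the constant $c$ rather than bounding it from the data of the game. Their separate results on round-robin updates and welfare are outside the scope of this paper.

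## References

Alekh Agarwal, Sham M. Kakade, Jason D. Lee, and Gaurav Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22, 2021.

Ioannis Anagnostides, Ioannis Panageas, Nikolas Patris, and Tuomas Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. *arXiv:2601.23248*, 2026.

Dingyang Chen, Qi Zhang, and Thinh T. Doan. Convergence and price of anarchy guarantees of the softmax policy gradient in Markov potential games. *arXiv:2206.07642*, 2022.

Dingyang Chen, Xiaoling Zeng, Thinh T. Doan, and Qi Zhang. Analyzing best-response dynamics for cooperation in Markov potential games. *Transactions on Machine Learning Research*, 2026.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

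Romain Laroche and Rémi Tachet des Combes. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *arXiv:2109.14727*, 2021.

Stefanos Leonardos, Will Overman, Ioannis Panageas, and Georgios Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. *arXiv:2106.01969*, 2021.

Jiacai Liu, Wenye Li, and Ke Wei. Elementary analysis of policy gradient methods. *arXiv:2404.03372*, 2024.

Jincheng Mei, Chenjun Xiao, Csaba Szepesvári, and Dale Schuurmans. On the global convergence rates of softmax policy gradient methods. In *International Conference on Machine Learning*, 2020.

Dov Monderer and Lloyd S. Shapley. Potential games. *Games and Economic Behavior*, 14(1):124–143, 1996.

Tim Roughgarden. *Twenty Lectures on Algorithmic Game Theory*. Cambridge University Press, 2016.

Runyu Zhang, Jincheng Mei, Bo Dai, Dale Schuurmans, and Na Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. In *Advances in Neural Information Processing Systems*, 2022.

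## A Additional Comparison with Earlier Proofs

Written out in full, the PG proof of Chen et al. has five stages:

1. a second-derivative bound showing that the value is $8/(1-\gamma)^3$-smooth;
2. the ascent inequality for smooth functions;
3. the non-uniform Łojasiewicz inequality;
4. the solution of a quadratic recursion for the gap;
5. the potential count.

Their NPG claim needs a separate mirror-descent argument.

The simplest earlier route we know substitutes the analysis of Liu et al. (2024), which removes smoothness. That route still proves separate statewise improvement bounds for PG and NPG. For PG, it then aggregates the bounds over states and solves a recursion for the reciprocal of the gap before the count can begin.

In our proof, the one-line identity (7) serves both updates, and no normalizer has to be estimated. Choosing one state replaces the aggregation. Comparing the gap with the fixed threshold $\epsilon/2$ replaces the recursion. Given the standard formulas (2)–(4), Appendices B.1 and B.2 are the whole proof. Appendices B.3 and B.4 concern only the correction in Section 5.2.

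## B Proofs

### B.1 Proof of Lemma 1

By (4), $\sum_a\pi'(a|s)e^{-x(s,a)}A(s,a)=Z(s)^{-1}\sum_a\pi(a|s)A(s,a)=0$. Subtracting this from the definition of $w$ gives
$$w(s)=\sum_a\pi'(a|s)A(s,a)\left(1-e^{-x(s,a)}\right). \tag{7}$$
Each term is nonnegative because $x(s,a)$ has the sign of $A(s,a)$. Substituting into (2) gives (5). □

### B.2 Proof of Theorem 1

*One step.* Consider a step $\pi\to\pi'$ of a trial, taken when the agent's gap exceeds $\epsilon/2$. By (3), some state $s$ and the action $a=a^*(s)$ satisfy $d^*(s)A(s,a)\ge\epsilon/(2|\mathcal S|)$. Each of $1$, $d(s)$, and $d'(s)$ is at least $(1-\gamma)d^*(s)/M$. Hence each of $A(s,a)$, $d(s)A(s,a)$, and $d'(s)A(s,a)$ is at least
$$u:=\frac{(1-\gamma)\epsilon}{2|\mathcal S|M}\in(0,1].$$
By (4), $x(s,a)\ge\tau u$, where $\tau=\eta\kappa$ for PG and $\tau=\eta/(1-\gamma)$ for NPG. Keep only the term $(s,a)$ in (5), and use the concavity of $u\mapsto1-e^{-\tau u}$:
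$$V'(\mu)-V(\mu)\ \ge\ \kappa u\,(1-e^{-\tau u})\ \ge\ \kappa(1-e^{-\tau})\,u^2 .$$
For PG, $\tau\le1$, so $1-e^{-\tau}\ge\tau/2=(1-\gamma)^3\kappa/16$. For NPG, $\tau=(1+\gamma)\log|\mathcal A|\ge\log2$, so $1-e^{-\tau}\ge1/2\ge\kappa/16$. In both cases, Assumption 2 shows that the step gains at least $b\epsilon^2/4$.

*Counting rounds.* By Lemma 1, no step has negative gain. Suppose a round starts with some agent's gap above $\epsilon$. Either this gap falls to $\epsilon/2$ or below during the agent's trial, or each of the $K$ steps gains at least $b\epsilon^2/4$. This trial, and therefore the selected one, raises $\Phi(\mu)$ by at least
$$\delta=\min\{\epsilon/2,\ Kb\epsilon^2/4\}.$$
There are at most $R/\delta$ such rounds. Their total length is at most $KR/\delta$, which is (6).

Finally, $c\le1/16$ and $(1-\gamma)\epsilon\le1$. So $K\le\frac{3}{c(1-\gamma)^j\epsilon}$ in (a), for the exponent $j=6$ or $j=5$, and $K\le\frac{5}{(1-\gamma)^2\epsilon}$ in (b). Substituting into (6) proves both parts. □

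### B.3 Proof of Proposition 1

We include the argument of Agarwal et al. (2021) to show where the initial policy enters. Let $\tau=\eta/(1-\gamma)\ge\log|\mathcal A|$. Jensen's inequality gives
$$1/Z(s)=\sum_a\pi'(a|s)e^{-\tau A(s,a)}\ge e^{-\tau w(s)}.$$
Also $w\ge0$ by (7), so $w\le V'-V$ by (2). Taking logarithms in (4), step $k$ of a trial therefore satisfies
$$A_k(s,a^*(s))\le\frac1\tau\log\frac{\pi_{k+1}(a^*(s)|s)}{\pi_k(a^*(s)|s)}+V_{k+1}(s)-V_k(s).$$
By the condition on $\pi_0$, the right side sums over $0\le k<K$ to at most $\frac{\log|\mathcal A|}{\tau}+\frac1{1-\gamma}\le\frac2{1-\gamma}$. Multiply by $d^*(s)$ and sum over $s$. The gaps $\Delta_k$ are nonincreasing by Lemma 1, so (3) gives
$$K\Delta_K\le\sum_{k<K}\Delta_k\le\frac{2}{(1-\gamma)^2}.$$
Thus every trial ends with gap at most $\epsilon/2$. With or without restarts, each round therefore gains more than $\epsilon/2$ until one starts at an $\epsilon$-Nash policy. This takes at most $2R/\epsilon$ rounds. □

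### B.4 Proof of Theorem 2

Agent 1 chooses a row, agent 2 chooses a column, and agent 3 chooses $\sigma\in\{-1,1\}$. The common reward is one tenth of the following payoff.

| | Left | Right |
|---|---|---|
| Row 1 | $7$ | $9$ |
| Row 2 | $5+\sigma$ | $9+\sigma$ |
| Row 3 | $0$ | $10$ |
| Row 4 | $0$ | $0$ |

We measure gains and gaps in the units of this table. Let $p$ be the row distribution, $y$ the probability of Left, and $z=\mathbb E\sigma$. Put $\lambda=\eta K/10$ and $q=e^{-\lambda}$. Asymptotic notation refers to $\lambda\to\infty$, with absolute constants. By (4), a trial multiplies the weight of each action by $e^{\lambda v}$, where $v$ is its expected payoff. A trial's gain never exceeds the agent's gap.

*Round 1.* The row means are $8,7,5,0$, and the three gaps are $3$, $2$, and $1/4$. Agent 1 gains $3-o(1)$ and is selected. Afterwards $p\propto(1,q,q^3,q^8)$.

*Round 2.* Agents 1 and 3 have gaps $O(q)$. Right pays more than Left by $D=2p_1+4p_2+10p_3$, which lies in $[2,10]$ because $p_2\ge p_4$. Agent 2 gains at least $1-o(1)$ and is selected. Afterwards $y\le q^2$.

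*Later rounds.* Suppose agent 3 was selected in each of the next $m$ rounds, where $0\le m\le q^{-1/3}$. Then $z=\tanh(m\lambda p_2)=O(\lambda q^{2/3})$. We compare the three trials of the following round.

- Agent 3 gains $p_2\left[\tanh((m+1)\lambda p_2)-\tanh(m\lambda p_2)\right]=(1-o(1))\lambda q^2$.
- Agent 2 gains at most its gap, $Dy\le10q^2$.
- For agent 1, the row payoffs relative to row 1 are $v=(0,\ z-2y,\ 1-8y,\ 2y-9)$, with $v_2=O(\lambda q^{2/3})$. Its trial changes the weights $(1,q,q^3,q^8)$ to $\left(1,\ q+O(\lambda^2q^{5/3}),\ O(q^2),\ O(q^8)\right)$. If $p'$ is the resulting distribution, its gain is
$$\sum_{j=2}^4(p'_j-p_j)v_j=O(\lambda^3q^{7/3})+O(q^2)=O(q^2).$$

These estimates are uniform in $m$, so for large $\lambda$ agent 3 is selected again. By induction, it is selected in more than $q^{-1/3}=e^{\eta K/30}$ consecutive rounds.

*The gap stays large.* At every step of round 1, $p_1\ge1/4$ and $y=1/2$, so agent 2 has gap $Dy\ge1/4$. At every step of the later rounds considered above, including round 2, we have $p_1=1-o(1)$. Agent 1 then has gap at least $1-8y-o(1)$, and agent 2 has gap at least $2y$. The larger of these is at least $1/5-o(1)>1/6$. Dividing by ten proves the theorem. □
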